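# Optimal Approximation with Optimal Adaptivity for Non-submodular Maximization under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel maximization of a monotone set function with generic submodularity ratio $\gamma$ over a matroid on $n$ elements. Sun, Xu, Zhang and Zhou gave a low-adaptivity algorithm with ratio $1-e^{-\gamma^2}-O(\varepsilon)$ for $\gamma$ close to 1. For every $\gamma\in(0,1]$, we find an independent set with ratio $1-e^{-\gamma}-\varepsilon$ in $O(\varepsilon^{-1}\log(n/\gamma))$ adaptive rounds. For every fixed $\gamma<1$, both bounds are optimal, even under a cardinality constraint. Polynomially many queries cannot beat $1-e^{-\gamma}$ by a constant, and the ratio $1-e^{-\gamma}-\varepsilon$ requires $\Omega(\varepsilon^{-1}\log n)$ rounds for all small $\varepsilon\ge n^{-1/20}$. Moreover, every constant ratio above $1-e^{-\gamma^2}$ requires $\Omega(\log n)$ rounds.

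**Keywords:** Non-submodular optimization · Matroid constraint · Generic submodularity ratio · Adaptive complexity

## 1 Introduction

The approximability of monotone submodular maximization over a matroid is well understood. The greedy algorithm has ratio $1/2$ [10]. Continuous greedy followed by rounding has ratio $1-e^{-1}$ [4], which is optimal for polynomially many value queries [19]. Balkanski and Singer [2] asked how many sequential rounds of queries are needed, and proved that a constant ratio requires $\Omega(\log n/\log\log n)$ rounds. Li et al. [17] showed that the number of rounds must grow polynomially in $1/\varepsilon$ as the ratio $1-e^{-1}-\varepsilon$ approaches the optimum. For matroids and fixed $\varepsilon$, Balkanski et al. [1], Chekuri and Quanrud [5] and Ene et al. [9] reached this ratio in $O(\log^2n)$ rounds.

Many objectives are only close to submodular. Das and Kempe [8] measured the distance by the submodularity ratio, which was studied under matroid constraints in [6,11]. We use the *generic submodularity ratio* $\gamma$, also called the diminishing-returns ratio. It says that the marginal profit of an element grows by a factor of at most $1/\gamma$ when the underlying set is enlarged. Under a matroid constraint, greedy then has ratio $\gamma/(1+\gamma)$ [13], and Gong et al. [14] obtained $\gamma(1-e^{-1})(1-e^{-\gamma})$ asymptotically. Lu et al. [18] reached $1-e^{-\gamma}-\varepsilon$ by local search, and Fu et al. [11] recently did so by a Poisson exchange process. These algorithms are sequential.

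The parallel guarantees known to us are weaker. Cui et al. [7] obtained $1-e^{-\gamma^2}-\varepsilon$ under a cardinality constraint. For matroids, Sun, Xu, Zhang and Zhou [22, Theorem 1.1] extended the method of [1] and obtained $1-e^{-\gamma^2}-O(\varepsilon)$ when $\gamma$ is near 1. Their analysis bounds the multilinear extension $F$ at a fractional point and then appeals to rounding theorems for submodular functions. For $\gamma<1$, however, $F$ has no lossless rounding. For example, take the rank-one uniform matroid on two elements, and give each singleton value $\gamma$ and the pair value $1+\gamma$. The optimum is $\gamma$, while $F(\frac12,\frac12)=\gamma+(1-\gamma)/4$.

### 1.1 Our Contribution

We improve the exponent in [22] from $\gamma^2$ to $\gamma$, remove the assumption that $\gamma$ is near 1, and return an independent set.

**Theorem 1.1.** *Let $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. There is an $O(\varepsilon^{-1}\log(n/\gamma))$-adaptive algorithm with the following guarantee. Given a matroid and a monotone function with generic submodularity ratio at least $\gamma$, it returns a base of value at least $(1-e^{-\gamma}-\varepsilon)\mathtt{OPT}$ with probability at least $1-1/n$. It makes $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ value queries and runs in expected polynomial time.*

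Our second theorem shows that neither the number of rounds nor the ratio can be improved.

**Theorem 1.2.** *Fix $\gamma\in(0,1)$ and $0<\varepsilon_0<e^{-\gamma^2}-e^{-\gamma}$. There is $c>0$ such that the following holds for all large $n$. Consider a randomized algorithm that makes at most $\exp(n^{1/5})$ value queries and maximizes monotone functions with generic submodularity ratio at least $\gamma$ subject to $|S|\le\lfloor\sqrt n\rfloor$.*

*(a) Suppose that $n^{-1/20}\le\varepsilon\le\varepsilon_0$ and that the algorithm uses at most $c\,\varepsilon^{-1}\ln n$ rounds. Then on some instance it attains ratio $1-e^{-\gamma}-\varepsilon$ with probability at most $2/n$.*

*(b) Whatever the number of rounds, on some instance it exceeds ratio $1-e^{-\gamma}+2n^{-1/8}$ with probability at most $2/n$.*

Thus, for fixed $\gamma<1$ and $\varepsilon$ in this range, the adaptive complexity of a $(1-e^{-\gamma}-\varepsilon)$-approximation is $\Theta(\varepsilon^{-1}\log n)$. In particular, it is $\Theta(\log n)$ for every constant ratio strictly between $1-e^{-\gamma^2}$ and $1-e^{-\gamma}$.

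Part (b) is the analogue for the generic ratio of a theorem of Harshaw et al. [15], and comes as a by-product of part (a). Theorem 1.1 includes $\gamma=1$, but we make no claim that its number of rounds is optimal in that case.

### 1.2 Technical Overview

We avoid rounding by using the Poisson walk on bases of Ganz Rozenman et al. [12]. Wan and Zhang [23] showed how to steer this walk by a fractional point chosen by an online learner; see also [24]. Fu et al. [11] extended both ideas to non-submodular functions by measuring the profit of an entering element after the leaving element has been removed. We use all three ideas. The regret bounds in [11] have order $k\sqrt{T\log(n/k)}$ for rank $k$ and $T$ steps. To get by with $O(\varepsilon^{-1}\log n)$ rounds we need regret $O(\mathtt{OPT}\cdot\log n)$, independent of $T$. Two observations give this.

First, the elements that will never again be resampled form an increasing chain of sets. Hence the *smallest* marginal profit measured so far for an element is still at least $\gamma$ times its present contribution. Running minima therefore cost one factor $\gamma$ in total, and they give the learner a non-increasing sequence of gains.

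Second, the profit of each optimal element can be capped, with caps summing to $O(\mathtt{OPT})$, at no further cost. The caps are unknown, so we make a copy of each element for each possible cap and let the learner choose among the copies.

The learner is follow-the-perturbed-leader [16], with an optimistic prediction as in [21] and a separate scale for each coordinate in the spirit of [3].

The lower bound hides an optimal set as in [15,19] and reveals it gradually as in [2]. It uses the freedom in the marginal profits to embed a maximum of shifted linear functions, a device due to Nemirovski [20]. Each round then rules out only an $O(\varepsilon)$ fraction of the remaining candidates.

### 1.3 Organization

Section 2 fixes notation and tools. Section 3 describes the algorithm, and Sect. 4 proves Theorem 1.1. Section 5 proves Theorem 1.2, and Sect. 6 concludes.

## 2 Preliminaries

Let $N$ be a ground set of size $n\ge2$, and let $f:2^N\to\mathbb R_{\ge0}$ be monotone. We assume $f(\emptyset)=0$, since otherwise we can work with $f-f(\emptyset)$. Write $f_S(j)=f(S\cup\{j\})-f(S)$. For a vector $w$ and a set $B$ of coordinates, write $w(B)=\sum_{\ell\in B}w(\ell)$. Inequalities and minima of vectors are coordinatewise.

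**Definition 2.1.** *The function $f$ has **generic submodularity ratio** at least $\gamma$ if*
$$f_S(j)\ge\gamma f_{S'}(j)\qquad\text{for all }S\subseteq S'\subseteq N\text{ and }j\in N.\tag{1}$$

For $j\in S'$, condition (1) follows from monotonicity. The continuous generic submodularity ratio of [22] imposes the same inequality on the multilinear extension. Its restriction to integral points is (1), so our results also apply to that parameter.

**Definition 2.2.** *An algorithm is **$r$-adaptive** if its value queries are made in $r$ rounds, and each query depends only on the algorithm's randomness, the matroid, and the answers from earlier rounds.*

As in [22], only queries to $f$ count toward adaptivity. In running times, real arithmetic and sampling from uniform and exponential distributions have unit cost.

The matroid $\mathcal M=(N,\mathcal I)$ is given by an independence oracle. We delete its loops and assume that its rank $k$ is positive. The polytope $\mathcal P(\mathcal M)$ is the convex hull of the indicator vectors of independent sets. Let $O$ be an optimal base, and put $\mathtt{OPT}=f(O)$ and $v=\max_jf(\{j\})$. Then $v\le\mathtt{OPT}$. If $v=0$ then $f\equiv0$ by (1), so we assume $v>0$.

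We store a base as a tuple $A=(a_1,\dots,a_k)$ and call the indices *slots*. The next proposition is a form of the balanced fractional exchange of [23].

**Proposition 2.1.** *Given a base $A$ and $x\in\mathcal P(\mathcal M)$, one can compute in polynomial time numbers $y_{ji}\ge0$, for $j\in N$ and $i\in[k]$, such that $\sum_iy_{ji}=x_j$, $\sum_jy_{ji}\le1$, and $A-a_i+j$ is a base whenever $y_{ji}>0$.*

*Proof.* Let $C(j)$ be the set of slots $i$ for which $A-a_i+j$ is a base. The element $j$ is spanned by $\{a_i:i\in C(j)\}$. Hence $x(X)\le\operatorname{rank}(X)\le|\bigcup_{j\in X}C(j)|$ for every $X\subseteq N$. This is Hall's condition for sending supplies $x_j$ to slots of capacity 1, so a maximum flow gives $y$. □

We fix a deterministic rule $y(A,x)$ for this computation. Put $\sigma_{ji}(A,x)=y_{ji}/x_j$ if $x_j>0$, and $\sigma_{ji}(A,x)=1/k$ otherwise. For each $j$ this is a probability distribution on slots, and $y_{ji}=x_j\sigma_{ji}$.

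We also use two standard facts.

* **Hoeffding's inequality.** A sum of $m$ independent variables with values in $[0,1]$ exceeds its mean by $a$ or more with probability at most $e^{-2a^2/m}$. The same bound holds for the lower tail.
* **Compensation formula.** Suppose that a Poisson clock has bounded rate $\lambda(s)$ on a bounded interval, and that $Y$ is a bounded, adapted, left-continuous process. Then the expected sum of $Y(s)$ over the ring times is $\mathbb E\int Y(s)\lambda(s)\,ds$.

## 3 The Adaptive Algorithm

If $\varepsilon\ge1-e^{-\gamma}$, any base satisfies Theorem 1.1. So assume $\varepsilon<1-e^{-\gamma}$, which implies $\varepsilon<\gamma$. Set
$$\xi=\frac{\varepsilon}{16},\qquad \Lambda=\ln\frac{4n}{\gamma},\qquad T=\Big\lceil\frac{9\Lambda+8}{\xi}\Big\rceil,\qquad \delta=\frac1{T+1},\qquad \omega_t=(1+\gamma\delta)^{t-1-T}.$$
Divide the time interval $(\delta,1]$ into the *phases* $I_t=(t\delta,(t+1)\delta]$ for $1\le t\le T$. A *schedule* is a sequence $x^1,\dots,x^T\in\mathcal P(\mathcal M)$. It defines a random walk $A(s)=(a_1(s),\dots,a_k(s))$ on bases, which makes no value queries.

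**Algorithm 1. Exchange Walk**

**Input:** a time $s^*\in I_t$ and points $x^1,\dots,x^t$. **Output:** a base $A(s^*)$.

1. Start at time $\delta$ from a fixed base. Give each slot an independent Poisson clock whose rate at time $s$ is $1/s$.
2. When clock $i$ rings during phase $t'$ and the current base is $A$, replace $a_i$ by $j$ with probability $y_{ji}(A,x^{t'})$ for each $j\in N$. With the remaining probability, keep $a_i$.
3. Return the base held at time $s^*$.

The next procedure measures marginal profits along the walk. Its $2n$ queries can be made simultaneously.

**Algorithm 2. Sample Marginals**

**Input:** $x^1,\dots,x^t$. **Output:** a vector $g_t\in\mathbb R_{\ge0}^N$.

1. Choose $s$ uniformly from $I_t$, and obtain $A=A(s)$ from a fresh run of Algorithm 1.
2. Form $R\subseteq A$ by keeping each element independently with probability $s$.
3. For each $j\in N$, draw a slot $i$ with probability $\sigma_{ji}(A,x^t)$ and set $g_t(j)=f_{R\setminus\{a_i\}}(j)$.

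To choose the schedule, we introduce a set of *caps*
$$U=\{2^iv/k:\ 0\le i\le\lceil\log_2(k/\gamma)\rceil\}.$$
A *label* is a pair $\ell=(j,b)\in N\times U$, and $u(\ell)=b$ denotes its cap. The largest cap lies in $[v/\gamma,2v/\gamma)$, so
$$\sum_\ell u(\ell)\le4nv/\gamma.\tag{2}$$
Let $\widetilde{\mathcal M}$ be the matroid on labels obtained by replacing each element with parallel copies. A set of labels is independent in $\widetilde{\mathcal M}$ if its first coordinates are distinct and form a set in $\mathcal I$.

For $W\in\mathbb R^{N\times U}$, give label $\ell$ the random weight
$$W(\ell)+3u(\ell)(Z_\ell-\Lambda),\tag{3}$$
where the $Z_\ell$ are independent exponential variables of mean 1. Let $B(W)$ be the independent set of $\widetilde{\mathcal M}$ of maximum weight. It is almost surely unique, and the greedy algorithm finds it without value queries.

The main algorithm uses the sample sizes $m_1=\lceil(4n/(\gamma\xi))^2\rceil$ and $m_2=\lceil\xi^{-2}\ln(T/\xi)\rceil$.

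**Algorithm 3. Running-Minimum Exchange**

**Input:** $f$, $\mathcal M$, $\gamma$, $\varepsilon$. **Output:** a base of $\mathcal M$.

1. Query all singletons to find $v$. Set $w_0=u$ and $G_0=0$.
2. For $t=1,\dots,T$:
   * (a) Set $W_t=G_{t-1}+\omega_tw_{t-1}$.
   * (b) Let $\hat p_t$ be the average of the indicator vectors of $m_1$ independent copies of $B(W_t)$. Set $x^t_j=\sum_{b\in U}\hat p_t(j,b)$.
   * (c) Run $m_2$ independent copies of Algorithm 2 on $x^1,\dots,x^t$ in parallel. Let $\hat h_t(j,b)$ be the average of $\min\{b,g_t(j)\}$ over these copies.
   * (d) Set $w_t=\min\{w_{t-1},\hat h_t\}$ and $G_t=W_t-2\omega_t(w_{t-1}-w_t)$.
3. Return $A(1)$ from a fresh run of Algorithm 1 on $x^1,\dots,x^T$.

Each $x^t$ is an average of indicator vectors of independent sets, so it lies in $\mathcal P(\mathcal M)$. Only Steps 1 and 2(c) query $f$. Algorithm 3 is therefore $(T+1)$-adaptive.

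## 4 Analysis

In the first two lemmas the schedule is arbitrary but fixed. Run the walk up to time 1. Let $J(s)$ be the set of slots whose clocks do not ring in $(s,1]$, and put
$$R(s)=\{a_i(s):i\in J(s)\}.$$
Given the history up to time $s$, each slot belongs to $J(s)$ independently with probability $\exp(-\int_s^1dz/z)=s$. Thus, for a given $s$, the pair $(A(s),R(s))$ has the same law as the pair $(A,R)$ in Algorithm 2. Define
$$\phi_t=\mathbb E\,f\big(R((t+1)\delta)\big)\quad(0\le t\le T),\qquad h_t(j,b)=\mathbb E\min\{b,g_t(j)\}\quad(1\le t\le T).$$
Both are deterministic functions of $x^1,\dots,x^t$. Since $R(1)=A(1)$, we have $\phi_T=\mathbb Ef(A(1))$.

The first lemma is a version of the drift computation in [11,12]. We derive it from the sets $R(s)$ because we also need these sets to be nested.

**Lemma 4.1.** *Almost surely, $R(s)\subseteq R(s')$ whenever $s\le s'$. Moreover, for $1\le t\le T$,*
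$$\phi_t-\phi_{t-1}\ge\delta\sum_{j\in N}x^t_j\,\mathbb E\,g_t(j).$$

*Proof.* Almost surely there are finitely many rings and no two coincide. The set $R(s)$ is constant between rings. Suppose that clock $i$ rings at time $s$. Just before $s$, slot $i$ is not in $J$. At time $s$, every other slot keeps both its element and its membership status in $J$. Hence $R$ gains the element $a_i(s)$ if $i\in J(s)$, and is unchanged otherwise. This proves the first claim.

Let $\mu_{ji}(A,s)$ be the expected marginal profit of $j$ to a random subset of $A\setminus\{a_i\}$ that keeps each element independently with probability $s$. Condition on the history up to a ring of clock $i$ at time $s\in I_t$, and on the element $j$ held in slot $i$ after it. Future rings are independent of this information. So $i\in J(s)$ with probability $s$, independently of the other slots, and the expected jump of $f(R)$ is $s\,\mu_{ji}(A(s-),s)$.

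Now average over $j$, and discard the nonnegative contribution of the "remaining probability" in Algorithm 1. The expected jump is at least
$$s\sum_jy_{ji}(A(s-),x^t)\,\mu_{ji}(A(s-),s).$$
Each clock has rate $1/s$, so the compensation formula gives
$$\phi_t-\phi_{t-1}\ge\int_{I_t}\mathbb E\sum_{i,j}y_{ji}(A(s),x^t)\,\mu_{ji}(A(s),s)\,ds.$$
Since $y_{ji}=x_j^t\sigma_{ji}$ and $I_t$ has length $\delta$, the right side equals $\delta\sum_jx_j^t\,\mathbb Eg_t(j)$. □

Next we show that capping the profits and taking running minima together lose only one factor $\gamma$.

**Lemma 4.2.** *There is an independent set $\widetilde O$ of $\widetilde{\mathcal M}$ with $u(\widetilde O)\le3\,\mathtt{OPT}$ such that, for every schedule and every $1\le t\le T$,*
$$\sum_{\ell\in\widetilde O}\ \min_{1\le t'\le t}h_{t'}(\ell)\ge\gamma(\mathtt{OPT}-\phi_t).$$

*Proof.* Write $O=\{o_1,\dots,o_k\}$ and $O_{<i}=\{o_1,\dots,o_{i-1}\}$, and put $c_i=f_{O_{<i}}(o_i)$. Then $\sum_ic_i=\mathtt{OPT}$, and $c_i\le v/\gamma$ by (1). Let $b_i$ be the least cap that is at least $c_i$, and put $\widetilde O=\{(o_i,b_i):i\in[k]\}$. Since $b_i\le2c_i+v/k$, we have $u(\widetilde O)\le2\,\mathtt{OPT}+v\le3\,\mathtt{OPT}$.

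Let $R^*=R((t+1)\delta)$ and $d_i=f_{R^*\cup O_{<i}}(o_i)$. By (1),
$$b_i\ge c_i\ge\gamma d_i.$$
Fix $t'\le t$. We may generate $g_{t'}$ on the same run of the walk, by choosing $s\in I_{t'}$ independently and using $R=R(s)$. Lemma 4.1 gives $R\subseteq R^*$, so (1) also gives $g_{t'}(o_i)\ge\gamma d_i$. Therefore
$$h_{t'}(o_i,b_i)\ge\gamma\,\mathbb Ed_i,$$
and the right side does not depend on $t'$. Finally, $\sum_id_i=f(R^*\cup O)-f(R^*)\ge\mathtt{OPT}-f(R^*)$. □

We turn to the learner. Let $p(W)=\mathbb E\,\mathbf 1_{B(W)}$, where the expectation is over the variables $Z_\ell$ only, and put $p_t=p(W_t)$.

**Lemma 4.3.** *If $W-2u\le W'\le W$, then $p(W')\ge p(W)/2$.*

*Proof.* Fix a label $\ell$ and condition on all $Z_{\ell'}$ with $\ell'\ne\ell$. Outside an event of probability zero, greedy selects $\ell$ exactly when its weight is positive and it is not spanned by heavier labels. Equivalently, its weight exceeds
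$$\inf\{\theta\ge0:\ \ell\text{ is not spanned by the other labels of weight greater than }\theta\}.$$
This threshold cannot increase when the other weights decrease. Passing from $W$ to $W'$ lowers the weight of $\ell$ itself by at most $2u(\ell)$. So if the event $\ell\in B(W)$ is $\{Z_\ell>z\}$, then the event $\ell\in B(W')$ contains $\{Z_\ell>z+2/3\}$. For every real $z$,
$$\Pr[Z_\ell>z+2/3]\ge e^{-2/3}\Pr[Z_\ell>z]\ge\tfrac12\Pr[Z_\ell>z].\qquad\square$$

The resulting regret bound does not depend on $T$.

**Lemma 4.4.** *In every execution of Algorithm 3,*
$$\sum_{t=1}^T\omega_t\langle w_t,p_t\rangle\ge\sum_{t=1}^T\omega_tw_t(\widetilde O)-(9\Lambda+6)\,\mathtt{OPT}.$$

*Proof.* Let $\Phi(W)$ be the expected weight of $B(W)$ under the weights (3). For the same variables $Z_\ell$, the set $B(W)$ is a feasible choice for any other vector $W'$. Hence
$$\Phi(W')\ge\Phi(W)+\langle W'-W,p(W)\rangle.\tag{4}$$
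Taking $W=W_t$ and $W'=G_{t-1}$ gives
$$\Phi(W_t)-\Phi(G_{t-1})\le\omega_t\langle w_{t-1},p_t\rangle.$$
Since $0\le w_t\le w_{t-1}\le u$ and $\omega_t\le1$, we have $W_t-2u\le G_t\le W_t$. By (4) and Lemma 4.3,
$$\Phi(W_t)-\Phi(G_t)\ge2\omega_t\langle w_{t-1}-w_t,p(G_t)\rangle\ge\omega_t\langle w_{t-1}-w_t,p_t\rangle.$$
Subtracting the second inequality from the first and summing over $t$, we get
$$\sum_t\omega_t\langle w_t,p_t\rangle\ge\Phi(G_T)-\Phi(0).$$

It remains to bound the two terms on the right. By (2),
$$\Phi(0)\le\sum_\ell3u(\ell)\,\mathbb E\max\{0,Z_\ell-\Lambda\}=3e^{-\Lambda}\sum_\ell u(\ell)\le3v.$$
Using $\widetilde O$ as a feasible choice gives $\Phi(G_T)\ge G_T(\widetilde O)-3\Lambda u(\widetilde O)$. The update rule gives
$$G_T=\sum_t\omega_tw_t-\sum_t\omega_t(w_{t-1}-w_t)\ge\sum_t\omega_tw_t-u.$$
The total loss is at most $(3\Lambda+1)u(\widetilde O)+3v\le(9\Lambda+6)\,\mathtt{OPT}$. □

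From now on, $\phi_t$ and $h_t$ are evaluated at the random schedule built by Algorithm 3. Let $\bar\phi_t=\mathbb E\phi_t$. The next lemma accounts for the sampling errors.

**Lemma 4.5.** *For $1\le t\le T$,*

*(a) $\mathbb E\langle w_t,p_t\rangle\le(\bar\phi_t-\bar\phi_{t-1})/\delta+\xi\,\mathtt{OPT}$;*

*(b) $\mathbb E\,w_t(\widetilde O)\ge\gamma(\mathtt{OPT}-\bar\phi_t)-6\xi\,\mathtt{OPT}$.*

*Proof.* Condition on the execution through Step 2(b) of iteration $t$. Then $\hat p_t$ and $h_t$ are determined. Each $\hat h_t(\ell)$ is an average of $m_2$ independent variables in $[0,u(\ell)]$ with mean $h_t(\ell)$.

(a) Since $w_t\le\hat h_t$, this observation and Lemma 4.1 give
$$\mathbb E\langle w_t,\hat p_t\rangle\le\mathbb E\langle h_t,\hat p_t\rangle\le(\bar\phi_t-\bar\phi_{t-1})/\delta.$$
The last step uses $\sum_b\hat p_t(j,b)=x_j^t$ and the bound $h_t(j,b)\le\mathbb Eg_t(j)$, which holds for each fixed schedule.

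Given $W_t$, each $\hat p_t(\ell)$ has mean $p_t(\ell)$ and variance at most $1/m_1$. Since $0\le w_t\le u$, inequality (2) gives
$$\mathbb E\langle w_t,p_t-\hat p_t\rangle\le\sum_\ell u(\ell)\,\mathbb E|p_t(\ell)-\hat p_t(\ell)|\le\frac{4nv}{\gamma\sqrt{m_1}}\le\xi\,\mathtt{OPT}.$$
Adding the two bounds proves (a).

(b) Fix a label $\ell$. For each $t'$, Hoeffding's inequality gives
$$\Pr[\hat h_{t'}(\ell)<h_{t'}(\ell)-\xi u(\ell)]\le e^{-2m_2\xi^2}\le\xi/T.$$
We have $w_t(\ell)=\min_{t'\le t}\hat h_{t'}(\ell)$. So the difference $\min_{t'\le t}h_{t'}(\ell)-w_t(\ell)$ is at most $\xi u(\ell)$ with probability at least $1-\xi$, and it is always at most $u(\ell)$. Its expectation is at most $2\xi u(\ell)$. Sum over $\ell\in\widetilde O$ and apply Lemma 4.2. □

We can now prove the main theorem.

*Proof (of Theorem 1.1).* Multiply the inequality of Lemma 4.4 by $\delta$, take expectations, and apply Lemma 4.5. Since $\delta\sum_{t=1}^T\omega_t\le1$, we obtain
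$$\sum_{t=1}^T\omega_t\big[(1+\gamma\delta)\bar\phi_t-\bar\phi_{t-1}\big]\ge\Big(\gamma\delta\sum_{t=1}^T\omega_t-7\xi-\delta(9\Lambda+6)\Big)\mathtt{OPT}.$$
We have $(1+\gamma\delta)\omega_t=\omega_{t+1}$ and $\omega_{T+1}=1$. Hence the left side equals $\bar\phi_T-\omega_1\bar\phi_0\le\bar\phi_T$, and $\gamma\delta\sum_t\omega_t=1-\omega_1$.

From $\ln(1+z)\ge z(1-z)$ for $z\ge0$ and $T\delta=1-\delta$, we get $T\ln(1+\gamma\delta)\ge\gamma(1-\delta)^2\ge\gamma-2\delta$. Since $e^{-z}$ is decreasing and 1-Lipschitz on $z\ge0$, this gives $\omega_1\le e^{-\gamma}+2\delta$. The output of Algorithm 3 therefore has expected value
$$\bar\phi_T\ge\big(1-e^{-\gamma}-7\xi-\delta(9\Lambda+8)\big)\mathtt{OPT}\ge\big(1-e^{-\gamma}-\varepsilon/2\big)\mathtt{OPT}.$$

The output is a base, so its value never exceeds $\mathtt{OPT}$. It thus reaches $(1-e^{-\gamma}-\varepsilon)\mathtt{OPT}$ with probability at least $\varepsilon/2$. Run $\lceil2\varepsilon^{-1}\ln n\rceil$ independent copies in parallel, and use one more round to select the best output. The failure probability is at most $1/n$, and the number of rounds is $T+2=O(\varepsilon^{-1}\log(n/\gamma))$.

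Each copy makes $O(nTm_2)$ value queries. Since $\gamma>\varepsilon$, the total is $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$. A run of the walk has at most $k\ln(T+1)$ rings in expectation, and each ring needs one flow computation. So the expected running time is polynomial in $n$ and $1/\varepsilon$. □

## 5 A Matching Lower Bound

Fix $\gamma\in(0,1)$ and let $n$ be large. Put
$$k=\lfloor n^{1/2}\rfloor,\qquad\Delta=\lceil n^{3/8}\rceil,\qquad K=\gamma^{-2}k\ln k,\qquad Q=\lfloor\exp(n^{1/5})\rfloor.$$
The constraint is $|S|\le k$. The construction has two parameters, a number $q\in[0,1)$ and an integer $L$, which satisfy
$$1\le L\le Q+1,\qquad(1-q)^{-L}\le n^{1/4}.\tag{5}$$

Form a hidden set $H$ by including each element independently with probability $\pi=2k/n$. For $l=1,\dots,L$, form $D_l$ by including each element of $N\setminus H$ independently with probability $q$. Let $D_0=\emptyset$, and define
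$$\psi(S)=\max_{0\le l\le L}\big(|S\cap D_l|-l\Delta\big),\qquad z(S)=\frac\gamma k\big(|S\setminus H|-(1-\gamma)\psi(S)\big),$$
$$\rho(i)=\begin{cases}e^{-\gamma i/k},&0\le i\le\Delta,\\ e^{-\gamma\Delta/k}\max\{0,\,1-(i-\Delta)/k\},&i\ge\Delta.\end{cases}$$
The objective is
$$f(S)=\min\{1-1/k,\ \tilde f(S)\},\qquad\text{where }\tilde f(S)=1-e^{-z(S)}\rho(|S\cap H|).$$

**Lemma 5.1.** *Every such $f$ is monotone, has $f(\emptyset)=0$, and satisfies (1). Moreover, $f(S)=1-1/k$ whenever $|S|\ge K$.*

*Proof.* We have $\psi(\emptyset)=z(\emptyset)=0$, so $f(\emptyset)=0$. Adding an element of $H$ changes neither $\psi$ nor $z$. Adding a new element outside $H$ raises $\psi$ by an amount in $[0,1]$, and hence raises $z$ by an amount in $[\gamma^2/k,\gamma/k]$. We first check monotonicity and (1) for $\tilde f$. Let $j\notin S$.

If $j\notin H$, then
$$\tilde f_S(j)=\rho(|S\cap H|)\,e^{-z(S)}\,\big(1-e^{-z_S(j)}\big).$$
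The first two factors are nonnegative and non-increasing in $S$. The third lies between $1-e^{-\gamma^2/k}$ and $1-e^{-\gamma/k}$. By concavity, the first of these bounds is at least $\gamma$ times the second. This gives (1) for $j$.

If $j\in H$, then $\tilde f_S(j)=e^{-z(S)}d(|S\cap H|)$, where $d(i)=\rho(i)-\rho(i+1)\ge0$. The sequence $d$ is non-increasing on each of the ranges $i<\Delta$ and $i\ge\Delta$. It is at least $\frac\gamma ke^{-\gamma\Delta/k}$ on the first range and at most $\frac1ke^{-\gamma\Delta/k}$ on the second. Thus $d(i)\ge\gamma d(i')$ whenever $i\le i'$, which gives (1) for $j$.

Truncation preserves monotonicity. It also preserves (1), because
$$f_S(j)=\min\big\{\tilde f_S(j),\ \max\{0,\,1-1/k-\tilde f(S)\}\big\}$$
and the second term is non-increasing in $S$.

Finally, $\rho(i)\le e^{-\gamma i/k}$ for all $i$, and $z(S)\ge\gamma^2|S\setminus H|/k$. Hence $\tilde f(S)\ge1-e^{-\gamma^2|S|/k}$, which is at least $1-1/k$ when $|S|\ge K$. □

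The next lemma rests on the fact that each round reveals at most one more of the sets $D_l$. Put
$$\Gamma(q)=e^{-\gamma}\big(e^{\gamma(1-\gamma)q}-1\big),\qquad\eta=\min\{q,\ (L+1)\Delta/k\}.$$

**Lemma 5.2.** *Let $n$ be sufficiently large in terms of $\gamma$, and assume (5). Suppose that a deterministic algorithm uses at most $L-1$ rounds and $Q$ queries. With probability at least $1-2/n$ over $f$, its output $S$ satisfies*
$$f(S)/\mathtt{OPT}\le1-e^{-\gamma}-\Gamma(q)+\eta+\Delta/k.$$

*Proof.* For $1\le t\le L$, let $\psi^{(t)}(S)=\max_{0\le l\le t}(|S\cap D_l|-l\Delta)$ and
$$f^{(t)}(S)=\min\Big\{1-\frac1k,\ 1-\exp\Big(-\frac\gamma k\big(|S|-(1-\gamma)\psi^{(t)}(S)\big)\Big)\Big\}.$$
This function is determined by $D_1,\dots,D_t$. Since $\psi^{(t)}(S)\le|S|$, we have $f^{(t)}(S)=1-1/k=f(S)$ whenever $|S|\ge K$.

Call a set $S$ *$t$-typical* if
$$|S\cap H|\le\Delta\qquad\text{and}\qquad\big||S\cap D_l|-q|S|\big|\le\Delta/2\quad\text{for all }t\le l\le L.$$
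For such a set and any $l>t$, we have $|S\cap D_l|-l\Delta\le|S\cap D_t|-t\Delta$. Hence $\psi(S)=\psi^{(t)}(S)$. Together with $|S\cap H|\le\Delta$, this gives $f(S)=f^{(t)}(S)$.

Condition on $D_1,\dots,D_{t-1}$. Distinct elements remain independent. An element of one of these sets is not in $H$. Any other element is in $H$ with probability
$$\frac{\pi}{\pi+(1-\pi)(1-q)^{t-1}}\le\pi(1-q)^{-L}\le\beta:=2n^{-1/4}.$$
For each $l\ge t$, every element therefore belongs to $D_l$ with conditional probability in $[q-\beta,q]$. For large $n$ we have $\beta K\le\Delta/4$. By Hoeffding's inequality, a set of size less than $K$ that is determined by $D_1,\dots,D_{t-1}$ fails to be $t$-typical with probability at most
$$(2L+1)\exp\Big(-\frac{\Delta^2}{8K}\Big)\le(2Q+3)\exp\Big(-\frac{\gamma^2n^{1/4}}{4\ln n}\Big).\tag{6}$$

Consider a simulated execution in which the queries of round $t$ are answered by $f^{(t)}$. We may assume that the algorithm respects its budgets and returns a feasible set whatever answers it receives. Regard the output as one more query, made in round $L$. In the simulation, the queries of round $t$ are determined by $D_1,\dots,D_{t-1}$.

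Apply (6) and a union bound to the at most $Q+1$ queries. With probability at least $1-1/n$, every query of size less than $K$ is typical for its round. On this event every simulated answer is correct for $f$. By induction on the rounds, the real and simulated executions coincide, and the output $S$ is $L$-typical.

For this output, $\psi(S)\ge\max\{0,\ q|S|-(L+1)\Delta\}\ge q|S|-k\eta$, where we used $|S|\le k$. Hence
$$f(S)\le1-\exp\big(-\gamma+\gamma(1-\gamma)q-\eta\big)\le1-e^{-\gamma}-\Gamma(q)+\eta.$$

By the Chernoff bound, $|H|\ge k$ except with probability $e^{-k/4}\le1/n$. In that case, any $k$ elements of $H$ show that $\mathtt{OPT}\ge1-\Delta/k$, because $\rho(k)\le\Delta/k$. Since $f(S)\le\mathtt{OPT}\le1$, we have $f(S)/\mathtt{OPT}\le f(S)+1-\mathtt{OPT}$. The lemma follows. □

*Proof (of Theorem 1.2).* Apply Lemma 5.2 to each fixing of the algorithm's randomness and average. This yields a fixed $f$ on which the bound of the lemma holds with probability at least $1-2/n$ over that randomness. By Lemma 5.1, this $f$ is a valid instance. It remains to choose $q$ and $L$.

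(a) The function $\Gamma$ increases on $[0,1]$ from $0$ to $e^{-\gamma^2}-e^{-\gamma}$, and its derivative lies in $[\gamma(1-\gamma)e^{-\gamma},1]$. Choose $\kappa>0$ with $(1+\kappa)\varepsilon_0<\Gamma(1)$. Define $q_0$ and $q$ by
$$\Gamma(q_0)=(1+\kappa)\varepsilon_0,\qquad\Gamma(q)=(1+\kappa)\varepsilon.$$
Then $q\le q_0<1$ and $\varepsilon\le q\le C\varepsilon$, where $C$ depends only on $\gamma$ and $\varepsilon_0$. Take
$$L=\Big\lfloor\frac{(1-q_0)\ln n}{4q}\Big\rfloor.$$
Since $-\ln(1-q)\le q/(1-q_0)$ and $q\ge n^{-1/20}$, condition (5) holds for large $n$. Also $L-1\ge c\,\varepsilon^{-1}\ln n$ for large $n$, with $c=(1-q_0)/(8C)$. Finally,
$$\eta+\Delta/k\le(L+2)\Delta/k=O(\varepsilon^{-1}n^{-1/8}\ln n).$$
Because $\varepsilon^2\ge n^{-1/10}$, this is less than $\kappa\varepsilon$ for large $n$, uniformly in $\varepsilon$. The bound of Lemma 5.2 is then strictly below $1-e^{-\gamma}-\varepsilon$.

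(b) An algorithm with $Q$ queries has at most $Q$ nonempty rounds. Take $q=0$ and $L=Q+1$. Then (5) holds, $\Gamma(q)=\eta=0$, and $\Delta/k\le2n^{-1/8}$ for large $n$. □

## 6 Conclusions

For every fixed generic submodularity ratio $\gamma<1$, the best approximation ratio under a matroid constraint is $1-e^{-\gamma}$. Coming within $\varepsilon$ of it takes $\Theta(\varepsilon^{-1}\log n)$ rounds of value queries, for $\varepsilon$ in the range of Theorem 1.2. The algorithm needs no rounding step and, for fixed $\varepsilon$, makes a nearly linear number of value queries.

Two questions remain. Theorem 1.2 shows that $o(\log n)$ rounds cannot give a constant ratio above $1-e^{-\gamma^2}$, but we have not determined which ratios they can give. Also, our walk uses the independence oracle sequentially, and we do not know how far that part can be parallelized.

## References

1. Balkanski, E., Rubinstein, A., Singer, Y.: An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In: Proceedings of STOC, pp. 66–77 (2019)
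2. Balkanski, E., Singer, Y.: The adaptive complexity of maximizing a submodular function. In: Proceedings of STOC (2018)
3. Bubeck, S., Devanur, N.R., Huang, Z., Niazadeh, R.: Multi-scale online learning: theory and applications to online auctions and pricing. J. Mach. Learn. Res. **20** (2019)
4. Călinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. **40**, 1740–1766 (2011)
5. Chekuri, C., Quanrud, K.: Parallelizing greedy for submodular set function maximization in matroids and beyond. In: Proceedings of STOC (2019)
6. Chen, L., Feldman, M., Karbasi, A.: Weakly submodular maximization beyond cardinality constraints: does randomization help greedy? In: Proceedings of ICML, pp. 804–813 (2018)
7. Cui, M., Xu, D., Guo, L., Wu, D.: Approximation guarantees for parallelized maximization of monotone non-submodular function with a cardinality constraint. J. Comb. Optim. (2022)
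8. Das, A., Kempe, D.: Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In: Proceedings of ICML, pp. 1057–1064 (2011)
9. Ene, A., Nguyen, H.L., Vladu, A.: Submodular maximization with matroid and packing constraints in parallel. In: Proceedings of STOC (2019)
10. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions-II. Math. Program. Stud. **8**, 73–87 (1978)
11. Fu, S., Qiao, Y., Tao, D., Wan, Z., Zhang, Q.: Poisson exchange beyond submodularity: effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569 (2026)
12. Ganz Rozenman, A., Kulik, A., Schwartz, R., Singh, M.: A Poisson process for submodular maximization. arXiv:2605.03071 (2026)
13. Gatmiry, K., Gomez-Rodriguez, M.: Non-submodular function maximization subject to a matroid constraint, with applications. arXiv:1811.07863 (2018)
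14. Gong, S., Nong, Q., Liu, W., Fang, Q.: Parametric monotone function maximization with matroid constraints. J. Global Optim. **75** (2019)
15. Harshaw, C., Feldman, M., Ward, J., Karbasi, A.: Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In: Proceedings of ICML, pp. 2634–2643 (2019)
16. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**, 291–307 (2005)
17. Li, W., Liu, P., Vondrák, J.: A polynomial lower bound on adaptive complexity of submodular maximization. In: Proceedings of STOC (2020)
18. Lu, C., Yang, W., Yang, R., Gao, S.: Maximizing a non-decreasing non-submodular function subject to various types of constraints. J. Global Optim. (2022)
19. Nemhauser, G.L., Wolsey, L.A.: Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. **3**, 177–188 (1978)
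20. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**, 451–463 (1994)
21. Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In: Proceedings of COLT (2013)
22. Sun, X., Xu, D., Zhang, D., Zhou, Y.: An adaptive algorithm for maximization of non-submodular function with a matroid constraint. In: Proceedings of CSoNet, LNCS 12575, pp. 3–13 (2020)
23. Wan, Z., Zhang, Z.: Bandit submodular maximization under matroid constraints: learning compressed exchange policy. arXiv:2608.24627 (2026)
24. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992 (2026)
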